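# On the proxies of a discrete confounder that reduce bias for every outcome

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confounders are frequently recorded with error, and adjusting for the recorded proxy can do more harm than not adjusting. Most guarantees against this restrict how the outcome depends on the confounder. An exception, due to Peña, Balgi, Sjölander, and Gabriel, holds for every outcome when the confounder is uniform and the exposure and the proxy have preferential distributions. We ask which other proxies carry such a guarantee. For a uniform confounder and a preferential exposure, we prove that a proxy that records each level correctly more than half of the time carries it only if it is preferential. The constant one half is sharp. Less accurate proxies give new examples: among informative proxies with no more levels than the confounder, the guarantee holds at two strengths of confounding exactly when the misclassification matrix comes from a symmetric block design. Finally, for general confounder and exposure distributions and positive misclassification probabilities, we characterize the settings in which the guarantee persists as the confounding is weakened.

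**Keywords:** bias, block designs, causal inference, confounding, misclassification

**MSC 2020:** 62D20, 05B05

## 1 Introduction

Many studies of the effect of an exposure on an outcome have access only to an error-prone version, or proxy, of a confounder. The error is called non-differential if the proxy says nothing further about the exposure and the outcome once the confounder is known. The analyst must then decide whether to adjust for the proxy.

Greenland [1] suggested that doing so removes part of the bias of the crude effect. Ogburn and VanderWeele [2] gave counterexamples with a binary confounder. They proved the claim for the average effect under a monotonicity condition on the outcome, and for the effect on the treated without it. Peña [4] made the condition testable for binary variables. Ogburn and VanderWeele [3] studied ordinal confounders, and Zhang and Lee [5] proved attenuation for ordinal or continuous confounders under monotonicity and regression dependence. All these results on the average effect restrict the outcome.

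Peña [6, Theorems 2 and 3] found binary settings where no such restriction is needed, and Peña et al. [7, Theorem 3] found such a setting for any number of levels. Their assumptions are that the confounder is uniform and that the exposure and the proxy are preferential, meaning that each confounder level favors one level and treats the rest alike. They found numerical counterexamples when the assumptions fail, but expected that the assumptions could be weakened. To our knowledge, theirs is the most general guarantee for discrete variables that covers every outcome, and no converse to it has been studied.

We ask what a guarantee for every outcome forces on the exposure, the confounder, and the proxy. We obtain three answers. First, for reasonably accurate proxies, the preferential misclassification in ref. [7] cannot be relaxed at all (Theorem 2). Second, for less accurate proxies it can, and the new solutions that work at more than one strength of confounding are the symmetric block designs (Theorem 4). Third, a preferential structure of the exposure need not be assumed, because a version of it follows from the guarantee holding at all weaker strengths of confounding (Theorems 7 and 8). The proofs are in the Appendix.

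## 2 Preliminaries

We write $A$ for the exposure, $Y$ for the outcome, $C$ for the unobserved confounder, and $D$ for the proxy. The variables $A$, $C$, and $D$ have finitely many levels, with $K\ge 2$ levels for $C$ and $L$ for $D$. We assume throughout that $C$ suffices to control confounding, that $(A,Y)\perp D\mid C$, that $p(A,C)$ and $p(D)$ are strictly positive, and that $p(a|C)$ is non-constant for every $a$.

The mean potential outcome and its partially adjusted version are

$$E[Y_a]=\sum_c E[Y|a,c]\,p(c),\qquad S_a=\sum_d E[Y|a,d]\,p(d).$$

For two exposure levels $a\neq\bar a$, put

$$RD_{\text{true}}=E[Y_a]-E[Y_{\bar a}],\qquad RD_{\text{obs}}=S_a-S_{\bar a},\qquad RD_{\text{crude}}=E[Y|a]-E[Y|\bar a].$$

We call $D$ *safe* if

$$|RD_{\text{obs}}-RD_{\text{true}}|\le |RD_{\text{crude}}-RD_{\text{true}}|$$

for all $a\ne\bar a$ and every choice of $E[Y|A,C]$. Safety is thus a property of $p(A,C,D)$ alone.

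Following ref. [7], $p(D|C)$ is *preferential* if $L=K$ and, after relabeling the levels of $D$, $p(d|c)$ equals a constant $p_D>1/K$ for $d=c$ and $q_D=(1-p_D)/(K-1)$ otherwise. The same definition applies to $p(A|C)$, with constants $p_A$ and $q_A$. Our positivity assumption gives $p_A<1$. We call $D$ *accurate* if $L=K$ and $p(D=c|C=c)>1/2$ for all $c$.

Our starting point is an elementary reformulation of safety.

**Theorem 1.** *The following statements are equivalent.*

*(i) $D$ is safe.*

*(ii) For every binary outcome and all $a\neq\bar a$, if $RD_{\text{true}}=RD_{\text{crude}}=0$, then $RD_{\text{obs}}=0$.*

*(iii) There is a number $\rho$ such that, for every $a$, the quantity $\sum_d p(d|c)/p(a|d)-\rho/p(a|c)$ does not depend on $c$.*

*(iv) There is a number $\rho\in[0,1]$ such that $S_a=\rho E[Y_a]+(1-\rho)E[Y|a]$ for every $a$ and every outcome.*

*When they hold, the number in (iii) and (iv) is given, for every $a$, by*

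$$\rho=\frac{E[p(a)/p(a|D)]-1}{E[p(a)/p(a|C)]-1}.\tag{1}$$

So a safe proxy removes the same fraction $\rho$ of the bias from every contrast and every outcome, and $RD_{\text{obs}}$ lies between $RD_{\text{true}}$ and $RD_{\text{crude}}$. Any other proxy creates a spurious effect for some binary outcome that the crude analysis gets exactly right. By equation (1) and Jensen's inequality, a safe proxy that is dependent on $A$ has $\rho>0$, and then $p(a|D)$ is non-constant for every $a$.

## 3 Preferential settings

Theorem 3 in ref. [7] says that $D$ is safe if $p(C)$ is uniform and both $p(A|C)$ and $p(D|C)$ are preferential. We first keep the assumptions on $C$ and $A$, and prove that the one on $D$ is necessary.

**Theorem 2.** *Let $p(C)$ be uniform, let $p(A|C)$ be preferential, and let $D$ be accurate. Then, $D$ is safe if and only if $p(D|C)$ is preferential.*

The theorem holds for each $K$ and each single value of $p_A$. It does not assume that the misclassification matrix is symmetric or that its diagonal entries are equal. For example, let $K=3$ and $p_A=1/2$. Suppose that levels 1 and 2 of $C$ are mistaken for each other with probability $0.4$, and that no other errors occur. If the risk of a binary outcome across the levels of $C$ is $(1/2,0,1)$ under $A=1$ and $(1/2,1/2,1/2)$ under $A=2$, then $RD_{\text{true}}=RD_{\text{crude}}=0$ and $RD_{\text{obs}}=3/56$. By Theorems 1 and 2, every accurate proxy that is not preferential admits an example of this kind.

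The other two assumptions have simpler converses.

**Theorem 3.** *Let $p(D|C)$ be preferential with $p_D<1$. If $p(A|C)$ is preferential, then $D$ is safe if and only if $p(C)$ is uniform. If $p(C)$ is uniform and $D$ is safe, then $p(a|C)$ takes exactly two values for each $a$.*

### 3.1 Inaccurate proxies

A *symmetric $(K,k,\ell)$ design*, where $1\le k\le K-1$, is a $K\times K$ matrix of zeros and ones with $k$ ones in each row and column, in which any two distinct rows share exactly $\ell$ ones. We call $p(D|C)$ a *design distribution* if it is obtained from such a matrix by replacing the ones with $p_D$ and the zeros with $q_D$, where $p_D>q_D\ge0$. In words, each confounder level prefers $k$ proxy levels, and any two confounder levels have $\ell$ preferences in common. The case $k=1$ gives the preferential distributions. Let

$$\theta=\frac{q_A}{p_A-q_A},\tag{2}$$

which decreases from $\infty$ to $0$ as $p_A$ increases from $1/K$ to $1$.

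**Theorem 4.** *Let $p(C)$ be uniform, let $p(A|C)$ be preferential, and let $D$ be dependent on $C$. If $L<K$, then $D$ is not safe for any value of $p_A$. If $L=K$, then the following statements are equivalent.*

*(i) $D$ is safe for two different values of $p_A\in(1/K,1)$.*

*(ii) $D$ is safe for all $p_A\in(1/K,1)$.*

*(iii) $p(D|C)$ is a design distribution.*

*In this case, the fraction of the bias removed is*

$$\rho=\frac{(k-\ell)(p_D-q_D)^2\,\theta(\theta+1)}{(\theta+p_D)(\theta+q_D)}.\tag{3}$$

The theorem shows that the constant $1/2$ in Theorem 2 is sharp. The matrix with rows $(\frac12,\frac12,0)$, $(0,\frac12,\frac12)$, and $(\frac12,0,\frac12)$ is a design distribution with diagonal $1/2$, and it is not preferential.

Nor can the two values in (i) be reduced to one. Let $K=5$, and let $p(D|C)$ be the circulant matrix with first row $(3,7,1,1,7)/19$. For $p_A=5/6$, the matrix $MG$ in Lemma 9 has diagonal entries $7/2$ and off-diagonal entries $25/4$, so $D$ is safe. Since $p(D|C)$ takes three values, $D$ is safe for no other $p_A$.

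The available proxies depend on the arithmetic of $K$. Counting gives $\ell(K-1)=k(k-1)$. As $k$ and $k-1$ are coprime, only $k=1$ and $k=K-1$ can occur when $K-1$ is a prime power. The first other example is the Fano plane, with $(K,k,\ell)=(7,3,1)$. For $K=n^2+n+1$ with $n\ge2$, an example with $k=n+1$ exists exactly when there is a projective plane of order $n$.

Design distributions are already used to misclassify sensitive variables on purpose. Park et al. [8] showed that several local privacy mechanisms, including a version of Hadamard response, have this form, with the ratio $p_D/q_D$ setting the privacy level. At a fixed ratio, they can remove far more bias than a preferential proxy. To see this, fix $p_A$ and $s=(p_D-q_D)/(p_D+q_D)\in(0,1)$, and let $K=2^n-1$ grow. For $k=1$, equation (3) gives $\rho=O(1/K)$. For the Hadamard design, which has $k=(K-1)/2$ and $\ell=(K-3)/4$, it gives

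$$\rho\to\frac{s^2p_A(1-p_A)}{1-s^2p_A^2}>0.$$

A related algebraic result concerns type-II matrices, whose inverse is a multiple of their transposed entrywise reciprocal. Chan and Godsil [9, Theorem 6.1] showed that the two-valued ones, apart from multiples of Hadamard matrices, correspond to symmetric designs. They also built examples from strongly regular graphs, of which our circulant example is an analogue. Safety leads to a different matrix equation, and in Theorem 4 the restriction to two values is part of the conclusion.

When $L>K$, there are further safe proxies, such as repeated measurements.

**Corollary 5.** *Let $p(C)$ be uniform, and let $p(A|C)$ be preferential. Let $D=(D_1,\dots,D_n)$, where the $D_i$ are independent given $C$ and each $p(D_i|C)$ is preferential. Then, $D$ is safe, and $\rho$ does not decrease when a further such measurement is added.*

### 3.2 Binary variables

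For binary variables, all the safe settings can be described by one equation. Write $o(\cdot)=p(a|\cdot)/p(\bar a|\cdot)$ for the odds of exposure.

**Theorem 6.** *Let $A$, $C$, and $D$ be binary, and let $D$ be dependent on $C$. Then, $D$ is safe if and only if $o(c)o(\bar c)=o(d)o(\bar d)$. In particular, if $p(A|C)$ is preferential, then $D$ is safe if and only if $p(c|d)=p(\bar c|\bar d)$.*

Theorem 2 in ref. [6] assumes a uniform confounder and equal sensitivity and specificity. These two assumptions can therefore be replaced by the equality of the positive and negative predictive values, and by nothing weaker.

## 4 Non-preferential settings

We now allow general $p(C)$ and $p(A|C)$, and any numbers of levels. The circulant example shows that safety can be a coincidence tied to one strength of confounding. To set such cases aside, fix a strictly positive distribution $\nu$ on the exposure levels, and let

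$$p_\lambda(a|c)=\lambda p(a|c)+(1-\lambda)\nu(a),\qquad 0<\lambda\le1.$$

This describes a population in which a fraction $1-\lambda$ of the subjects draw their exposure from $\nu$, while $p(C,D)$ is unchanged. We call $D$ *robustly safe* if it is safe under $p_\lambda$ for every $\lambda$. When $\nu$ is uniform and $p(A|C)$ is preferential, lowering $\lambda$ just lowers $p_A$. Hence the proxies in ref. [7] are robustly safe.

Let $W_a=p(a|D)/\nu(a)$ be the rescaled propensity score given the proxy.

**Theorem 7.** *Either $D$ is robustly safe, or it is safe for at most $2L$ values of $\lambda$. If $p(D|C)$ is strictly positive and $D$ is dependent on $A$, then $D$ is robustly safe if and only if both of the following conditions hold.*

*(i) There are numbers $h_+>h_-$ and sets $B_a$ of confounder levels such that*

$$p(a|c)=\begin{cases}h_+\nu(a)&\text{if }c\in B_a,\\ h_-\nu(a)&\text{otherwise.}\end{cases}$$

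*(ii) For each $w$, the difference $p(W_a=w|c)-p(W_a=w|\bar c)$ is the same for all $a$, all $c\in B_a$, and all $\bar c\notin B_a$.*

Condition (i) recovers the preferential structure from safety alone. For uniform $\nu$, it says that all confounder levels prefer equally many exposure levels, with one common probability for the preferred levels and another for the rest. In particular, suppose that some $p(a|C)$ takes three different values. Then no proxy that is dependent on $A$ and has positive misclassification probabilities is robustly safe, however many levels it has and however small its errors are.

The positivity of $p(D|C)$ cannot be omitted. If $D$ equals $C$ with probability $\rho$ and is otherwise missing completely at random, then Theorem 1(iii) holds for every $p(A,C)$.

For accurate proxies, condition (ii) can be solved explicitly.

**Theorem 8.** *Let $K\ge3$, and let the matrix $p(A|C)$ have rank $K$. Let $D$ be accurate, and let $p(D|C)$ be strictly positive. Then, $D$ is robustly safe if and only if $\nu=p(A)$, condition (i) of Theorem 7 holds, and*

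$$p(d|c)=\delta\,1\{d=c\}+(1-\delta)\,p(C=d)\tag{4}$$

*for some $\delta\in(0,1)$. In this case,*

$$\rho=\frac{\delta^2h_+h_-}{(\delta h_++1-\delta)(\delta h_-+1-\delta)}.$$

Equation (4) says that a subject's value is either kept or replaced by that of a random member of the population, as with random errors in record linkage. If $p(A|C)$ is preferential and $\nu$ is uniform, then $\nu=p(A)$ forces $p(C)$ to be uniform, and we return exactly to the setting of ref. [7].

There are also solutions that satisfy none of the three assumptions in ref. [7]. Let $K=4$ and $p(C)=\nu=(2,1,1,1)/5$. Let $B_1=\{1\}$, $B_2=\{3,4\}$, $B_3=\{2,4\}$, and $B_4=\{2,3\}$, with $h_+=7/4$, $h_-=1/2$, and $\delta=1/2$. Then adjusting for $D$ removes exactly $7/33$ of the bias for every outcome.

## 5 Discussion

One might hope that the symmetry assumed in ref. [7] is a convenience, and that any good enough proxy helps whatever the outcome. We have shown that this is not so. In that setting, accurate proxies are safe only if they are preferential, while some much noisier proxies built from block designs are safe too. In general, the guarantee ties the misclassification closely to the distributions of the confounder and the exposure. Whenever the proxy is not safe, an argument that adjustment reduces the bias must use information about the outcome.

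Safety has consequences that involve only observed variables. Under the conditions of Theorem 8, robust safety implies that $p(a|d)/p(a)$ takes just two values, which can be refuted without outcome data. Moreover, for a safe proxy with $\rho>0$, one outcome known to have $RD_{\text{true}}=0$ and $RD_{\text{crude}}\ne0$ determines $\rho$. Theorem 1(iv) then identifies the effect on every other outcome. This is related to proximal causal inference: safety makes an affine function of $1/p(a|D)$ a treatment bridge function in the sense of Cui et al. [10].

Our results have limits. They decide whether adjustment can do harm, but do not bound how much. Theorem 4 assumes a uniform confounder. At a single strength of confounding and outside the settings of Section 3, we have only the criterion in Theorem 1. A quantitative version of Theorem 2 would be a useful next step.

## References

[1] Greenland S. The effect of misclassification in the presence of covariates. Am J Epidemiol. 1980;112:564–9.

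[2] Ogburn EL, VanderWeele TJ. On the nondifferential misclassification of a binary confounder. Epidemiology. 2012;23:433–9.

[3] Ogburn EL, VanderWeele TJ. Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. Biometrika. 2013;100:241–8.

[4] Peña JM. On the monotonicity of a nondifferentially mismeasured binary confounder. J Causal Infer. 2020;8:150–63.

[5] Zhang J, Lee J. A general condition for bias attenuation by a nondifferentially mismeasured confounder. arXiv:2409.12928; 2024.

[6] Peña JM. On the non-monotonicity of a non-differentially mismeasured binary confounder. arXiv:2101.08007; 2021.

[7] Peña JM, Balgi S, Sjölander A, Gabriel EE. On the bias of adjusting for a non-differentially mismeasured discrete confounder. J Causal Infer. 2021;9:229–49.

[8] Park HY, Nam SH, Lee SH. Exactly optimal and communication-efficient private estimation via block designs. arXiv:2305.01261; 2023.

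[9] Chan A, Godsil C. Type-II matrices and combinatorial structures. arXiv:0707.1836; 2007.

[10] Cui Y, Pu H, Shi X, Miao W, Tchetgen Tchetgen E. Semiparametric proximal causal inference. J Am Stat Assoc. 2024;119:1348–59.

[11] Ryser HJ. Combinatorial mathematics. Carus Mathematical Monographs 14. Mathematical Association of America; 1963.

# Appendix

## A Proofs for Section 2

**Proof of Theorem 1.** Clearly (iv) implies (i), and (i) implies (ii). Since the error is non-differential, $S_a=\sum_cE[Y|a,c]\,r_a(c)$, where

$$r_a(c)=\sum_dp(c|a,d)p(d)=p(a,c)\sum_d\frac{p(d|c)}{p(a|d)}.$$

Therefore, the identity $r_a(c)=\rho p(c)+(1-\rho)p(c|a)$ is equivalent to

$$\sum_d\frac{p(d|c)}{p(a|d)}=\frac{\rho}{p(a|c)}+\frac{1-\rho}{p(a)}.\tag{5}$$

Assume (ii), and fix $a\ne\bar a$. For functions $f$ and $g$ of $c$, define

$$U(f,g)=\sum_c\big(p(c|a)-p(c)\big)f(c)-\sum_c\big(p(c|\bar a)-p(c)\big)g(c).$$

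Define $V(f,g)$ in the same way, with $r_a(c)$ and $r_{\bar a}(c)$ in place of $p(c|a)$ and $p(c|\bar a)$. Adding constants to $f$ and $g$ changes neither functional.

Suppose that $U(f,g)=0$, and center $f$ and $g$ under $p(C)$. For small $\varepsilon>0$, the binary outcome with risks $1/2+\varepsilon f(c)$ under $a$ and $1/2+\varepsilon g(c)$ under $\bar a$ has $RD_{\text{true}}=RD_{\text{crude}}=0$ and $RD_{\text{obs}}=\varepsilon V(f,g)$. So $V$ vanishes on the kernel of $U$, and $V=tU$ for some number $t$. That is, $r_a(c)-p(c)=t(p(c|a)-p(c))$ for all $c$, and the same holds for $\bar a$. Since $p(C|a)\ne p(C)$ for every $a$, either member of the pair determines $t$. Hence $t$ is the same for all pairs. This gives equation (5) with $\rho=1-t$, and so (iii).

Assume (iii). Multiplying the quantity there by $p(a,c)$ and summing over $c$ gives $1-\rho$. Its constant value is thus $(1-\rho)/p(a)$, which proves equation (5) and the identity in (iv). Multiplying equation (5) by $p(a)p(c)$ and summing over $c$ gives equation (1). Finally, $p(a|D)=E[p(a|C)|D]$, so Jensen's inequality gives

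$$1\le E[p(a)/p(a|D)]\le E[p(a)/p(a|C)].$$

The last term exceeds 1 because $p(a|C)$ is non-constant. Hence $\rho\in[0,1]$. $\square$

## B Proofs for Section 3

We label preferential variables so that level $c$ prefers level $c$. Let $I$ and $J$ be the $K\times K$ identity and all-ones matrices. Let $M$ be the $K\times L$ matrix with entries $m_{cd}=p(d|c)$. With $x_{ad}=p(C=a|D=d)$ and $\theta$ as in equation (2), let $G$ be the $L\times K$ matrix with entries $G_{da}=1/(\theta+x_{ad})$.

The second part of the next lemma adapts the classical matrix arguments for Fisher's inequality and for the normality of symmetric designs [11].

**Lemma 9.** *Let $p(C)$ be uniform, and let $p(A|C)$ be preferential. Then, $D$ is safe if and only if*

$$MG=\alpha J-\beta I\tag{6}$$

*for some numbers $\alpha$ and $\beta$, in which case $\rho=\beta\theta(\theta+1)$. If $D$ is safe and dependent on $C$, and $L\le K$, then $L=K$ and $\beta>0$, the matrix $M$ is invertible and doubly stochastic, $x_{ad}=m_{ad}$, and*

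$$G=\alpha J-\beta M^{-1}.\tag{7}$$

**Proof.** After division by $p_A-q_A$, the probabilities $p(a|d)$, $p(a|c)$, and $p(a)$ become $\theta+x_{ad}$, $\theta+1\{c=a\}$, and $\theta+1/K$. Equation (5) thus reads

$$(MG)_{ca}=\frac{\rho}{\theta}+\frac{1-\rho}{\theta+1/K}-\frac{\rho}{\theta(\theta+1)}1\{c=a\}.$$

So safety implies equation (6). Conversely, equation (6) implies Theorem 1(iii) with $\rho=\beta\theta(\theta+1)$.

If $D$ is dependent on $C$, then some $x_{ad}$ varies with $d$, so $D$ is dependent on $A$ and $\beta>0$. The column space of $M$ contains the all-ones vector and, by equation (6), every unit vector. Thus $M$ has rank $K$, and $L=K$. Equation (7) follows from $MJ=J$. It shows that every row of $G$ sums to $\gamma=K\alpha-\beta$.

Let $s_d=\sum_cm_{cd}$, so that $m_{ad}=s_dx_{ad}$. We compute the diagonal of $GM=\alpha JM-\beta I$ in two ways:

$$\alpha s_d-\beta=(GM)_{dd}=s_d\sum_a\frac{x_{ad}}{\theta+x_{ad}}=s_d(K-\theta\gamma).$$

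Since $\beta\neq0$, this determines $s_d$ independently of $d$. As $\sum_ds_d=K$, we get $s_d=1$. $\square$

**Lemma 10.** *Let $f(x)=x/(\eta+x)$ with $\eta>0$. Let $N=(n_{cd})$ be a doubly stochastic matrix whose diagonal entries exceed $1/2$ and which has at least one zero entry. Suppose that there is a number $\tau$ such that*

$$\sum_dn_{cd}f(n_{ad})=\sum_dn_{dc}f(n_{da})=\tau\quad\text{for all }a\ne c.\tag{8}$$

*Then, $N=I$.*

**Proof.** Let $\omega<1/2$ be the largest off-diagonal entry, and suppose that $\omega>0$. Put

$$\tau_0=\omega f(1/2)+(1/2-\omega)f(\omega).$$

We show that both $\tau<\tau_0$ and $\tau>\tau_0$. Transposing $N$ preserves the hypotheses, $\tau$, and $\omega$. So whenever we select an off-diagonal entry $n_{ac}$, we may assume that $n_{aa}\le n_{cc}$, by transposing and exchanging $a$ and $c$ if necessary.

First, select $n_{ac}=0$ with $n_{aa}\le n_{cc}$, and put $P=n_{aa}$. In the first sum in equation (8), the term $d=c$ vanishes, and $f(n_{ad})\le f(\omega)$ for $d\ne a$. Therefore,

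$$\begin{aligned}\tau&\le n_{ca}f(P)+(1-n_{cc}-n_{ca})f(\omega)\\&\le n_{ca}\big(f(P)-f(\omega)\big)+(1-P)f(\omega)\\&\le\omega f(P)+(1-P-\omega)f(\omega).\end{aligned}$$

The last expression equals $\tau_0$ at $P=1/2$. Its derivative in $P$ is

$$\omega\left(\frac{\eta}{(\eta+P)^2}-\frac1{\eta+\omega}\right),$$

which is negative for $P\ge\omega$. Since $P>1/2$, we get $\tau<\tau_0$.

Second, select $n_{ac}=\omega$ with $n_{aa}\le n_{cc}$. Write $x_d=n_{cd}$ and $y_d=n_{ad}$, and put $\mu=1/f(n_{aa})$. Equation (8), applied to both orders of the pair, gives $\sum_dx_df(y_d)=\sum_dy_df(x_d)=\tau$. Using $x=(\eta+x)f(x)$, we obtain

$$\begin{aligned}\tau&=\sum_d\Big[y_df(x_d)+\mu\big(x_df(y_d)-y_df(x_d)\big)\Big]\\&=\sum_df(x_d)f(y_d)\big[\eta+y_d+\mu(x_d-y_d)\big].\end{aligned}$$

Every term in the last sum is non-negative. Indeed, $y_d\le n_{aa}$ gives $\mu f(y_d)\le1$, that is, $\mu y_d\le\eta+y_d$. Keeping only the term $d=c$ and using $\mu f(n_{cc})\ge1$, we get

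$$\tau\ge\omega f(n_{cc})+(n_{cc}-\omega)f(\omega)>\tau_0,$$

because $n_{cc}>1/2$. This contradiction shows that $\omega=0$. $\square$

**Proof of Theorem 2.** Sufficiency is Theorem 3 in ref. [7], and also the case $k=1$ of Theorem 4.

For necessity, an accurate proxy is dependent on $C$, so all the conclusions of Lemma 9 hold. Let $u$ be the smallest entry of $M$. Then $u<1/K$, as $M$ is not constant. Put

$$N=\frac{M-uJ}{1-Ku},\qquad\eta=\frac{\theta+u}{1-Ku}.$$

The matrix $N$ is doubly stochastic and has a zero entry. Its diagonal entries exceed $1/2$, because $2(m_{cc}-u)>1-2u\ge1-Ku$.

Let $F=J-(\theta+u)G$. With $f$ as in Lemma 10,

$$F_{da}=\frac{m_{ad}-u}{\theta+m_{ad}}=f(n_{ad}).$$

By equation (7), $F$ is a linear combination of $J$ and $M^{-1}$. Since $MJ=JM=J$, the products $NF$ and $FN$ equal the same linear combination of $I$ and $J$. Their off-diagonal entries are the sums in equation (8). Lemma 10 gives $N=I$, so $M=(1-Ku)I+uJ$ is preferential. $\square$

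**Proof of Theorem 3.** Put $\delta=p_D-q_D\in(0,1)$. By Theorem 1(iii), safety means that, for each $a$,

$$\frac{\delta}{p(a|D=c)}-\frac{\rho}{p(a|C=c)}\quad\text{does not depend on }c.\tag{9}$$

Let $p(A|C)$ be preferential. A uniform $p(C)$ gives safety by Theorem 4. Conversely, let $D$ be safe and $K\ge3$. For $c\ne a$,

$$p(a|D=c)=q_A+(p_A-q_A)\frac{q_D\,p(C=a)}{q_D+\delta p(C=c)}.$$

By statement (9), this is the same for all $c\ne a$, and hence so is $p(C=c)$. As $a$ is arbitrary, $p(C)$ is uniform. For $K=2$, Theorem 6 requires $p(c|d)+p(c|\bar d)=1$, which says that the two posterior odds of $c$ have product 1. By Bayes' rule, this product is $(p(c)/p(\bar c))^2$, so $p(c)=1/2$.

Now let $p(C)$ be uniform and $D$ be safe. Then $p(a|D=c)=\delta p(a|C=c)+b$, where $b=(1-\delta)p(a)>0$. This is non-constant in $c$, so $\rho>0$. If $\kappa$ is the constant in statement (9), then every value of $p(a|C)$ is a root of the polynomial

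$$h\mapsto\kappa h(\delta h+b)+\rho(\delta h+b)-\delta h.$$

It has degree at most two and constant term $\rho b\neq0$. So the non-constant function $p(a|C)$ takes exactly two values. $\square$

**Proof of Theorem 4.** The case $L<K$ is part of Lemma 9. Let $L=K$.

We begin with a computation. Suppose that $M$ is doubly stochastic and takes exactly two values $p_D>q_D$. Then each row and column contains $p_D$ the same number $k$ of times, and $x_{ad}=m_{ad}$. Put $Q=(\theta+p_D)(\theta+q_D)$. For $x\in\{p_D,q_D\}$, we have $1/(\theta+x)=(\theta+p_D+q_D-x)/Q$. Therefore,

$$MG=\frac{(\theta+p_D+q_D)J-MM^T}{Q}.$$

The diagonal of $MM^T$ is constant. If rows $a$ and $c$ both equal $p_D$ in $\ell_{ac}$ positions, then

$$(MM^T)_{aa}-(MM^T)_{ac}=(k-\ell_{ac})(p_D-q_D)^2.$$

So, whatever the value of $\theta$, equation (6) holds if and only if $\ell_{ac}$ is a constant $\ell$ for $a\ne c$. In that case, $\beta=(k-\ell)(p_D-q_D)^2/Q$. This proves that (iii) implies (ii) and equation (3).

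Clearly (ii) implies (i). Assume (i), with corresponding values $\theta_1\ne\theta_2$ and matrices $G_1$ and $G_2$. By Lemma 9, $M$ is doubly stochastic and $G_i=\alpha_iJ-\beta_iM^{-1}$ with $\beta_i>0$. Eliminating $M^{-1}$ gives $G_1=b_0J+b_1G_2$ for some numbers $b_0$ and $b_1$. Thus every entry of $M$ is a root of

$$x\mapsto(\theta_2+x)-b_0(\theta_1+x)(\theta_2+x)-b_1(\theta_1+x).$$

This polynomial has degree at most two and is non-zero at $x=-\theta_1$. Since $M$ is invertible, it takes exactly two values. The computation above now gives (iii). $\square$

**Proof of Corollary 5.** Discard any values of $D$ that have probability zero. Applying one permutation of the levels to all of $C,D_1,\dots,D_n$ preserves their joint distribution. Hence $(MG)_{ca}$ depends only on whether $c=a$, and $D$ is safe by Lemma 9. By the conditional Jensen inequality, adding a measurement does not decrease the numerator in equation (1). $\square$

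**Proof of Theorem 6.** For the level $a$, Theorem 1(iii) reads

$$\big(p(d|c)-p(d|\bar c)\big)\left(\frac1{p(a|d)}-\frac1{p(a|\bar d)}\right)=\rho\left(\frac1{p(a|c)}-\frac1{p(a|\bar c)}\right).$$

Since $p(a|d)-p(a|\bar d)=(p(c|d)-p(c|\bar d))(p(a|c)-p(a|\bar c))$, this is equivalent to

$$\rho=\big(p(d|c)-p(d|\bar c)\big)\big(p(c|d)-p(c|\bar d)\big)\frac{p(a|c)p(a|\bar c)}{p(a|d)p(a|\bar d)}.$$

The first two factors are non-zero and do not involve $a$. So the values for $a$ and $\bar a$ agree if and only if $o(c)o(\bar c)=o(d)o(\bar d)$.

If $p(A|C)$ is preferential, then $o(c)o(\bar c)=1$, and the condition becomes $p(a|d)+p(a|\bar d)=1$. Taking $c$ to prefer $a$, the left side is $2q_A+(p_A-q_A)(p(c|d)+p(c|\bar d))$. As $p_A+q_A=1$, it equals 1 exactly when $p(c|d)+p(c|\bar d)=1$. $\square$

## C Proofs for Section 4

Write $h_{ac}=p(a|c)/\nu(a)$, $w_{ad}=p(a|d)/\nu(a)$, and $\bar h_a=p(a)/\nu(a)$. In this section, $\theta=(1-\lambda)/\lambda\in[0,\infty)$.

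**Proof of Theorem 7.** After division by $\lambda\nu(a)$, the probabilities $p_\lambda(a|c)$, $p_\lambda(a|d)$, and $p_\lambda(a)$ become $\theta+h_{ac}$, $\theta+w_{ad}$, and $\theta+\bar h_a$. Substitute these in equation (5), subtract $1/(\theta+h_{ac})$ from both sides, and multiply by $(\theta+h_{ac})(\theta+\bar h_a)$. We find that $D$ is safe under $p_\lambda$ if and only if there is a number $t=1-\rho$ such that

$$(\theta+\bar h_a)\sum_dp(d|c)\frac{h_{ac}-w_{ad}}{\theta+w_{ad}}=t\,(h_{ac}-\bar h_a)\quad\text{for all }a,c.\tag{10}$$

Use one pair with $h_{ac}\ne\bar h_a$ to define $t=t(\theta)$ as a rational function. Both sides of each equation in (10) are then ratios of polynomials in $\theta$ of degree at most $L$, with denominators that are positive on $[0,\infty)$. If the equations hold at more than $2L$ points, then they hold identically. This proves the first claim.

Now let $p(D|C)$ be strictly positive, and let $D$ be robustly safe and dependent on $A$. We prove (i). Let $V_a$ be the set of values of $W_a$. It has at least two elements, by the remark after Theorem 1. Put $\pi_{ac}(w)=p(W_a=w|c)$, which is positive for all $c$ and all $w\in V_a$.

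Let $c^*$ maximize $h_{ac}$. Both $\bar h_a$ and each $w\in V_a$ are averages of the $h_{ac}$ with positive weights, so they are smaller than $h_{ac^*}$. Equation (10) at $c^*$ gives

$$t(\theta)=(\theta+\bar h_a)\sum_{w\in V_a}\frac{\sigma_a(w)}{\theta+w},\qquad\sigma_a(w)=\pi_{ac^*}(w)\frac{h_{ac^*}-w}{h_{ac^*}-\bar h_a}>0.\tag{11}$$

The poles of $t$ are therefore the points $-w$ with $w\in V_a\setminus\{\bar h_a\}$. Moreover, $\bar h_a=E[W_a]$ lies strictly between the extremes of $V_a$. Hence $t$ determines the interval $H=[\min V_a,\max V_a]$, which is thus the same for every $a$.

Insert equation (11) in equation (10). The uniqueness of partial fractions gives

$$(h_{ac}-w)\,\pi_{ac}(w)=(h_{ac}-\bar h_a)\,\sigma_a(w)\quad\text{for all }c\text{ and all }w\in V_a.$$

If $h_{ac}=\bar h_a$, then every $w\in V_a$ would equal $\bar h_a$, which is impossible. So $h_{ac}-w$ has the same non-zero sign for all $w\in V_a$, that is, $h_{ac}\notin H$. Furthermore,

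$$t(-h_{ac})=\sum_w\sigma_a(w)\frac{h_{ac}-\bar h_a}{h_{ac}-w}=\sum_w\pi_{ac}(w)=1.$$

It remains to show that $t(-h)=1$ has at most two solutions outside $H$. Fix any $a$, and define

$$\varphi(s)=\sum_{w\in V_a}\frac{\sigma_a(w)}{1-s(w-\bar h_a)}$$

on the open interval where all the denominators are positive. The function $\varphi$ is strictly convex there. For $h\notin H$, the point $s=1/(h-\bar h_a)$ belongs to this interval, and $t(-h)=\varphi(s)$. A strictly convex function takes the value 1 at most twice. So the $h_{ac}$ take at most two values over all $a$ and $c$. They are non-constant, which proves (i).

Finally, assume (i). Each $B_a$ is non-empty and proper, because $p(a|C)$ is non-constant. Under $p_\lambda$, Theorem 1(iii) says that there is a number $\rho$ such that

$$\sum_w\frac{\pi_{ac}(w)-\pi_{a\bar c}(w)}{\theta+w}=\rho\left(\frac1{\theta+h_+}-\frac1{\theta+h_-}\right)\tag{12}$$

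for all $a$, $c\in B_a$, and $\bar c\notin B_a$. Such a number exists if and only if the left side is the same for all these triples. By the uniqueness of partial fractions, this happens for all $\theta\ge0$ if and only if (ii) holds. $\square$

**Proof of Theorem 8.** The matrix $M=(p(d|c))$ is strictly diagonally dominant, and hence invertible. Therefore $p(A,D)$ has rank $K$, so $D$ is dependent on $A$ and Theorem 7 applies. Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_B$ for the indicator vector of a set $B$.

Let $D$ be robustly safe, and let $\kappa(w)$ be the common difference in condition (ii) of Theorem 7. That condition implies that, for every $a$ and $w$,

$$M\mathbf 1_{\{d:\,w_{ad}=w\}}=\kappa(w)\mathbf 1_{B_a}+\text{a constant vector}.\tag{13}$$

As $w$ ranges over $V_a$, the vectors on the left are linearly independent. They lie in a plane, so $V_a$ has exactly two elements. Neither vector is constant, because $M$ is invertible and $M\mathbf 1=\mathbf 1$. Hence $V_a$ is the support of $\kappa$, and is the same for every $a$. Since $\kappa$ sums to zero, we can write $V_a=\{w_0,w_1\}$ with $\delta:=\kappa(w_1)>0$.

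Take $w=w_1$ in equation (13). Because $D$ is accurate, the left side exceeds $1/2$ exactly on the set $\{d:w_{ad}=w_1\}$, which is non-empty and proper. The right side takes two values, the larger one on $B_a$. So the two sets coincide, and $(M-\delta I)\mathbf 1_{B_a}$ is constant. The vectors $\mathbf 1$ and $\mathbf 1_{B_a}$, taken over all $a$, span $\mathbb R^K$ because $p(A|C)$ has rank $K$. Therefore, for some vector $v$,

$$M=\delta I+\mathbf 1v^T.$$

The matrix $R$ with entries $R_{dc}=p(c|d)$ fixes $\mathbf 1$ and maps $(h_{ac})_c$ to $(w_{ad})_d$. So $(R-\delta'I)\mathbf 1_{B_a}$ is constant for every $a$, where $\delta'=(w_1-w_0)/(h_+-h_-)$. As before, $R=\delta'I+\mathbf 1u^T$ for some vector $u$. Computing $p(c,d)$ in two ways gives

$$p(C=c)\,v_d=p(D=d)\,u_c\quad\text{for }c\ne d.$$

Since $K\ge3$, any two levels of $D$ can be compared through a third level $c$. Thus $v_d/p(D=d)$ is constant. The constant is $1-\delta$ because the rows of $M$ sum to 1, and $\delta<1$ because $M$ is strictly positive. Now $p(D=d)=\delta p(C=d)+v_d$ gives $p(D=d)=p(C=d)$, which proves equation (4).

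Under equation (4), $p(C,D)$ is symmetric, so $R=M$ and

$$w_{ad}=\delta h_{ad}+(1-\delta)\bar h_a.\tag{14}$$

Taking $d\in B_a$ gives $w_1=\delta h_++(1-\delta)\bar h_a$, so $\bar h_a$ does not depend on $a$. As $\sum_a\nu(a)\bar h_a=1$, we get $\bar h_a=1$, that is, $\nu=p(A)$.

Conversely, assume the three conditions in the theorem. By equation (14), $W_a$ equals $\delta h_++1-\delta$ if $D\in B_a$, and $\delta h_-+1-\delta$ otherwise. By equation (4), $p(D\in B_a|c)-p(D\in B_a|\bar c)=\delta$ for $c\in B_a$ and $\bar c\notin B_a$. So condition (ii) of Theorem 7 holds, and $D$ is robustly safe. Equation (12) at $\theta=0$ gives the stated value of $\rho$. $\square$
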